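# A Single Razor for Countably Many Problems:

Claude

*Autonomous unpublished manuscript*

## How a Fixed Simplicity Order Comes Within a Constant of Retraction Efficiency

**Abstract**

Kelly derives Ockham's razor from efficient convergence to the truth, but the simplicity ranking he obtains shifts with the question asked and with what is presupposed. I show that this relativity can be removed at a bounded cost. Take countably many problems about a stream of discrete inputs, each with finitely many answers, an arbitrary presupposition of its own, and a method that solves it. Then there is one list of worlds such that believing the first world compatible with the presupposition and the data solves every problem. In every world, this rule retracts at most a constant number of times more than the given method. The constant depends on the problem's place in the family, but not on its complexity, finite or transfinite. A single Bayesian prior has the same property.

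## 0.1 One Razor or Many?

A realist who trusts Ockham's razor would like her judgments of simplicity to stay put when her research interests change. That was Jeffreys' (1961) picture: arrange the possibilities once and for all, and favor the earliest ones that experience has not excluded. But why should such a policy lead to the truth?

Kelly (2002), building on Schulte (1999), gave the razor a justification that does not assume the world to be simple. A method that converges to the truth with the fewest retractions must prefer simple answers. The simplicity in question, however, belongs to a problem. Ask whether all emeralds are green, and the green world is simplest. Ask whether they are all grue, and the grue world is. Adopt a new background assumption, and the ranking may change again. The realist wanted a razor and has been handed a drawer full of them.

How much efficiency would she lose by keeping just one? It seems that the loss should be unlimited. A revision demanded by one problem disturbs the answers to others, there are infinitely many others, and each may have transfinite complexity. I will show that the loss is bounded. For any countable family of solvable problems with finitely many answers each, one ranking, fixed before inquiry begins, comes within an additive constant of a method tailored to each problem. The result is a counterpart, for retractions, of the invariance theorem for description length (Solomonoff 1964).

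## 0.2 The Main Results

Inputs are drawn from a countable set, and a **world** is an infinite input stream. Write $\sigma\le\tau$ when the finite input sequence $\tau$ extends $\sigma$, and let $[\sigma]$ be the set of worlds that extend $\sigma$. A **problem** $P=(W,a)$ consists of a nonempty set $W$ of worlds, its **presupposition**, and a function $a$ that gives the correct answer in each world of $W$. No topological or measurability condition is placed on $W$. Say that $\sigma$ is **compatible** with $P$ if $W$ meets $[\sigma]$.

A **method** maps finite input sequences to answers or to '?'. It **solves** $P$ if it stabilizes to $a(w)$ in each $w\in W$. It **retracts** when an answer is followed by any different output. Let $r(M;\sigma)$ be the number of retractions by $M$ along $\sigma$.

A **simplicity order** is a finite or infinite list $w_1,w_2,\dots$ of distinct worlds. Its **razor** for $P$ responds to $\sigma$ with the answer correct in the first listed world in $W\cap[\sigma]$. When I say that the razor solves $P$, I also require that this world exist for every compatible $\sigma$.

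An **agenda** is a sequence $(P_i,M_i)_{i\ge1}$ in which each $P_i=(W_i,a_i)$ has finitely many answers and $M_i$ solves $P_i$. A problem may appear many times, paired with different methods. For example, an agenda can contain every such pair definable in a given countable language.

**Proposition 1** *For each agenda there is a simplicity order such that, for every $i$, its razor $O_i$ for $P_i$ solves $P_i$ and*
$$r(O_i;\sigma)\le r(M_i;\sigma)+c_i$$
*for every $\sigma$ compatible with $P_i$. The finite constant $c_i$ depends only on $i$ and on the numbers of answers to $P_1,\dots,P_i$.*

Proofs are in the appendices. The comparison holds in each world and at each stage, so it also holds in the worst case. Following Freivalds and Smith (1993), say that a method has **retraction bound** $\alpha$ if ordinals can be assigned to the compatible sequences so that they start at $\alpha$, never rise, and fall at each retraction.[1]

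**Proposition 2** *In proposition 1, if $M_i$ has retraction bound $\alpha$, then $O_i$ has retraction bound $\alpha+c_i$.*

So, if each $M_i$ achieves the least bound, the infinite part of every problem's complexity is matched exactly. Questions with infinitely many answers can be treated piece-meal, as Kelly does. The **decision problem** for an answer asks whether that answer is correct.

**Proposition 3** *For any countable family of solvable problems, with any number of answers, there is a simplicity order whose razors solve them all. Whenever one of their decision problems is solvable under retraction bound $\alpha$, the razor for it has bound $\alpha+c$ for some finite $c$.*

The result extends to partial belief. Measure a Bayesian's retractions by summing, over all stages and answers, the drops in posterior probability.

**Proposition 4** *For each agenda there is a countably additive prior $\mu$ such that, for every $i$:*

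1. *the posterior $\mu(\,\cdot\mid W_i\cap[\sigma])$ is defined for each compatible $\sigma$;*
2. *in every world in $W_i$, the posterior probability of the correct answer tends to 1;*
3. *its retractions along each compatible $\sigma$ total at most $r(M_i;\sigma)+c_i+1$.*

The constant, the finiteness of the answer sets, and the countability of the agenda are all needed.

**Proposition 5**

1. *For each $n$ there are $n$ yes-no problems, each solvable without retractions, such that any order whose razors solve them can be made to retract at least $(2^n-1)/n$ times in one of them.*
2. *Some problem with infinitely many answers is solvable without retractions, although every razor that solves it retracts unboundedly often.*
3. *Each simplicity order fails to solve some yes-no problem that is solvable with one retraction.*

Choosing the first unrefuted item on a list is Gold's (1967) identification by enumeration. For a single problem, convergence can be secured by a suitable prior (Juhl 1993) or plausibility order (Baltag, Gierasimczuk and Smets 2016). The closest mathematical precedent is the recovery of Baire class one functions from their values on a dense sequence (Darji and Evans 1995). The proof of Theorem 4 in Lecomte (2003) yields one sequence for countably many such functions on a common space. These universality results concern convergence under one presupposition. What is new in proposition 1, to my knowledge, is that the same order survives restriction to each of countably many arbitrary presuppositions, and that its cost in retractions is additive.

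[1] Counting retractions goes back to Putnam (1965). Kelly refines the ordinal bounds by inserting a value just below each limit ordinal. I use the unrefined version.

## 0.3 Why Presuppositions Make Trouble

Three obstacles shape the construction. This section is only a guide to them.

**Cycles.** Let three problems presuppose "$A$ or $B$", "$B$ or $C$", and "$C$ or $A$". In a world that satisfies none of these, their methods may forever prefer $A$ to $B$, $B$ to $C$, and $C$ to $A$. No ranking agrees with all three, yet a fourth problem may need to be solved in that world. So we cannot wait for consensus. Instead, I promote one kind of world at a time, and only with the consent of finitely many methods whose presuppositions it satisfies.

**Runners-up.** Suppose the first problem asks for the final color of the inputs, and the $j$th asks the same thing on the presupposition that a bell will ring $j$ times. The $j$th method may remain silent until the $j$th ring. If we rearrange the bell worlds whenever the color changes, the $j$th problem pays without bound. If we leave them alone, then when the bell rings the best surviving world may have the wrong color, and the first problem pays. Since there are infinitely many $j$, someone appears to pay without bound either way.

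The way out is to favor bell worlds in which the color flickers rapidly before the bell. Suppose the first method retracts at each flicker, while we sit the flickering out. If such a world comes to pass, we have saved enough to pay for the bell. If they are all refuted beforehand, they vanish together and do no harm. And if none is available, the first method has few retractions left before the bell, so we can afford to follow it.

**Rigidity.** A fixed list cannot really be rearranged. We can only put a new ranking behind an old one and wait for the old one's worlds to be refuted. One of those worlds may be true, in which case the wait never ends. Section 0.6 shows how to proceed with at most three rankings in play at once.

## 0.4 Cells and Bursts Defined

Fix an agenda. Code the $n$th possible input as $0^n1$, and let each method ignore incomplete code words. So we may assume that worlds are binary streams. Streams that code nothing lie in no presupposition, and can be struck from the final list.

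Extend each $M_i$ arbitrarily to all finite sequences. Replace '?' with the most recent answer, or with a fixed answer if there has been none. This adds at most one retraction. From here on, $M_i$ denotes the normalized method.

Put $a_i(w)=*$ when $w\notin W_i$. A set of worlds is **live** at $\sigma$ if it meets $[\sigma]$, and **dies** at the first stage at which it is not live.

Let $v_k$ be the number of answers to $P_k$, and define
$$n_0=1,\qquad z_k=n_{k-1}(v_k+1),\qquad n_k=z_k\,2^{2^{k+z_k}},\qquad K_k=3n_k(n_k+2)+k+2.$$

I now define successively finer partitions of the worlds. The only **0-cell** is the whole space. Given the $(k-1)$-cells, split each according to the value of $a_k$, and call the nonempty pieces **$k$-blocks**.

Let $J\subseteq\{1,\dots,k-1\}$ and let $e$ be a set of $k$-blocks. A **$(J,e)$-run** is a pair $\rho\le\tau$ such that

1. $e$ is exactly the set of $k$-blocks live at $\tau$, and
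2. each $M_j$ with $j\in J$ retracts at least $K_k$ times between $\rho$ and $\tau$.

There are finitely many pairs $(J,e)$ and finitely many $\rho$ of each length. So there is a nondecreasing function $f_k$ such that, whenever $\rho$ begins a $(J,e)$-run, it begins one with $|\tau|\le f_k(|\rho|)$. Call a run that satisfies this inequality a **$(J,e)$-burst**. Let $R_k(J,e)$ be the union of the sets $[\tau]$ over all ends $\tau$ of $(J,e)$-bursts.

Split the $k$-blocks according to membership in all the sets $R_k(J,e)$. The nonempty pieces are the **$k$-cells**. There are at most $z_k$ blocks and at most $n_k$ cells, and $a_1,\dots,a_k$ are constant on each of them.

Problem $i$ is **$k$-paid** at $\theta$ if there are $\rho\le\tau\le\theta$, with $|\tau|\le f_k(|\rho|)$, between which $M_i$ retracts at least $K_k$ times.

Finally, choose **checkpoints** $0=d_0<d_1<\cdots$ such that $d_{s+1}>f_k(d_s)$ whenever $1\le k\le s$. The **slow method** $N_i$ outputs whatever $M_i$ output at the most recent checkpoint. It solves $P_i$, and $r(N_i;\sigma)\le r(M_i;\sigma)$. On any interval of stages, it retracts at most once more than $M_i$ does.

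## 0.5 Provisional Rankings Defined

Let $T$ be a linear ranking of the $k$-cells or of the $k$-blocks, and let $i\le k$. Write $T[i,\tau]$ for the value of $a_i$ on the first member of $T$ that meets $W_i\cap[\tau]$, or $*$ if there is none.

Given $\sigma$, let $\rho$ be its shortest initial segment with the same live $k$-cells as $\sigma$. Let $J_k(\sigma)$ be the set of $j<k$ such that $M_j$ retracts at least $K_k$ times between $\rho$ and $\sigma$. Let $e_k(\sigma)$ be the set of $k$-blocks live at $\sigma$, and put
$$R_k(\sigma)=R_k(J_k(\sigma),e_k(\sigma)).$$

By recursion on $\sigma$, I define a ranking $Y_k(\sigma)$ of the $k$-blocks, a ranking $T_k(\sigma)$ of the $k$-cells, and a value $L_k(\sigma)$.[2] The ranking $T_0(\sigma)$ is trivial. Write $\sigma^-$ for $\sigma$ without its last entry.

**Service.** Nobody is served at the empty sequence. At any other $\sigma$, the **ticket** $t$ of problem $i$ is $i$ plus the number of times it has been served at earlier stages of $\sigma$. Problem $i$ **applies** if $L_i(\sigma^-)\ne N_i(\sigma)$ and there is a $t$-block $U\subseteq W_i$, live at $\sigma$, such that
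$$a_j(U)\in\{N_j(\sigma),*\}\quad\text{for all }j\le t.$$
If there are applicants, the one with the least ticket is **served**, with ties going to the least index, and one such $U$ is chosen for it. Along any stream there are at most $t^2$ services with ticket at most $t$.

**Restarts.** Next, treat the levels $k=1,2,\dots$ in turn. Level $k$ **restarts** at $\sigma$ if any of the following holds:

r1. $\sigma$ is empty, or $k>1$ and level $k-1$ restarts at $\sigma$;

r2. a $k$-cell dies at $\sigma$;

r3. someone is served at $\sigma$ with ticket $t<k$;

r4. $L_j(\sigma)\ne L_j(\sigma^-)$ for some $j<k$ outside $J_k(\sigma)$.

**Rankings.** If level $k$ restarts, rank the $k$-blocks according to the positions in $T_{k-1}(\sigma)$ of the cells that contain them. Otherwise, copy $Y_k(\sigma^-)$. In either case, if someone is served with ticket $t\ge k$, move the $k$-block containing $U$ to the front. The result is $Y_k(\sigma)$.

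The ranking $T_k(\sigma)$ begins with the $k$-cells inside $R_k(\sigma)$, arranged according to $Y_k(\sigma)$. The other $k$-cells follow, arranged according to $T_{k-1}(\sigma)$. Ties are broken arbitrarily throughout. Finally, put
$$L_k(\sigma)=Y_k(\sigma)[k,\sigma].$$

[2] The tickets and restarts follow the familiar pattern of a priority argument, and moving an item to the front is the standard device of list updating (cf. Sleator and Tarjan 1985).

## 0.6 The Simplicity Order Defined

By proposition 11 below, each $w\in W_i$ has a **settling time** $s_i(w)$ such that
$$T_k(\sigma)[i,\tau]=a_i(w)\tag{S}$$
whenever $k\ge i$, the sequences $\sigma\le\tau$ are initial segments of $w$, and $|\sigma|\ge s_i(w)$.

Along each stream, we issue **drafts** numbered $1,2,\dots$. If draft $k$ is issued at $\sigma_k$, it has one **seat** for each $k$-cell, in the order $T_k(\sigma_k)$. All its seats are initially open and vacant. When the next draft is issued, draft $k$ begins to **wind down**, closing its seats from last to first until it is **retired**. An issued, unretired draft is **active**.

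A closed seat in draft $k$ is **clear** if it is vacant, or if its occupant $w$ satisfies one of the following:

c1. $w$ has occupied a seat in a draft with a lower number;

c2. every active draft with a higher number was issued at a sequence of length at least $s_i(w)$, for each $i\le k$ such that $w\in W_i$.

At each finite sequence $\tau$, perform four steps.

1. Unseat all occupants that are not in $[\tau]$.
2. Consider each draft that is winding down, in numerical order. If it has no closed seat, or its most recently closed seat is clear, then close its last open seat. If it has no open seat left to close, retire it instead. In either event, the previously closed seat, if any, is said to have been **passed**.
3. If at most one draft is still winding down, issue the next draft.
4. Fill each vacant open seat whose cell is live with a world from that cell that extends $\tau$.

At most three drafts are active at once, and the newest has all its seats open. By proposition 12, for each $k$ only finitely many worlds ever occupy seats in drafts numbered $k$, counting all streams together.

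List all occupants, first by draft number, then by seat position, and then lexicographically by $(a_1(w),a_2(w),\dots)$, using a fixed order on each set of values. Break any remaining ties arbitrarily, and keep only the first occurrence of each world. **This list is the simplicity order.**[3]

[3] Building a list from finite batches, in which a world is preceded by others that keep it from being chosen too soon, is a device used by Lecomte (2003). The seats and clearing rules are what control retractions.

## 0.7 What Remains Relative

Kelly's argument singles out the problem-relative razor as a condition of exact efficiency, and nothing here disputes that. Proposition 1 says that, within an agenda, all the adaptation of simplicity to question and presupposition is worth a bounded number of retractions per problem.

Several qualifications remain. The order depends on the agenda. It is not unique, and I do not claim that it is computable. The bounds concern retractions, and say nothing about errors or time to convergence. The constants obtained are towers of exponentials, whereas proposition 5 forces only one exponential.

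Also, the construction pays for some retractions out of earlier savings, which Kelly excludes by demanding efficiency afresh in each subproblem. Each of the countably many subproblems can be put on the agenda, and the razor is then within a constant in every one of them. But that constant varies with the subproblem. I leave open whether one constant can serve for all subproblems of a given problem.

## 0.8 References

Baltag, A., Gierasimczuk, N. and Smets, S. (2016) "On the Solvability of Inductive Problems: A Study in Epistemic Topology", *Proceedings of TARK 2015*, arXiv:1606.07518.

Darji, U. and Evans, M. (1995) "Recovering Baire 1 Functions", *Mathematika* 42: 43-48.

Freivalds, R. and Smith, C. (1993) "On the Role of Procrastination in Machine Learning", *Information and Computation* 107: 237-271.

Gold, E. M. (1967) "Language Identification in the Limit", *Information and Control* 10: 447-474.

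Jeffreys, H. (1961) *Theory of Probability*, third edition, Oxford: Clarendon Press.

Juhl, C. (1993) "Bayesianism and Reliable Scientific Inquiry", *Philosophy of Science* 60: 302-319.

Kelly, K. (2002) "A Close Shave with Realism: How Ockham's Razor Helps Us Find the Truth", manuscript, Carnegie Mellon University.

Lecomte, D. (2003) "How Can We Recover Baire Class One Functions?", *Mathematika* 50: 171-198.

Putnam, H. (1965) "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30: 49-57.

Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1-31.

Sleator, D. and Tarjan, R. (1985) "Amortized Efficiency of List Update and Paging Rules", *Communications of the ACM* 28: 202-208.

Solomonoff, R. (1964) "A Formal Theory of Inductive Inference, Part I", *Information and Control* 7: 1-22.

## 0.9 Appendix I: Proofs of Main Propositions

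The lemmas cited here, and the constants $b_i$, are in appendix II.

**Proof of proposition 1.** Fix $i$. Call a listed world **early** if it first occurs in a draft numbered at most $i$. The early worlds form a finite initial segment of the list. By proposition 13, the first listed world in $W_i\cap[\tau]$ exists for every compatible $\tau$. It can only move down the list as $\tau$ grows.

*Convergence.* Let $x\in W_i$. If the first world is always early along $x$, then it is eventually constant and never refuted, so it is $x$. Otherwise, proposition 13 eventually gives
$$O_i(\tau)=T_q(\sigma_q)[i,\tau],\tag{1}$$
where draft $q=q(\tau)>i$ is active at $\tau$. Every draft is retired eventually, so $|\sigma_q|$ eventually exceeds $s_i(x)$. By (S), $O_i$ converges to $a_i(x)$.

*Retractions.* Let $\theta$ be compatible with $P_i$. Let $p$ be the greatest $k>i$ such that $i$ is $k$-paid at $\theta$, or let $p=i$ if there is none. This is well defined, since being $k$-paid requires more than $k$ retractions.

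Group the early worlds by draft number, seat position, and the values of $a_1,\dots,a_i$. There are at most $in_i^2$ groups, and each is consecutive in the list. So $O_i$ retracts at most $in_i^2$ times up to and including the stage at which the first world ceases to be early.

On the rest of $\theta$, equation (1) holds with $q$ nondecreasing. Divide these stages into stretches on which $q$ is constant. Call a stretch **spoiled** if a $p$-cell dies after $\sigma_q$ and no later than the end of the stretch. In that case draft $q$ is active at the stage of the death. There are at most $n_p$ such stages, and at most three drafts are active at each. So at most $3n_p$ stretches are spoiled.

By proposition 10, $O_i$ has the constant value $L_i(\sigma_q)$ on an unspoiled stretch. Hence the unspoiled stretches, taken by themselves, exhibit at most $r(L_i;\theta)$ changes. By the same proposition, $O_i$ changes at most $n_p$ times within a spoiled stretch, so reinserting one adds at most $n_p+2$ changes. Using proposition 9,
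$$r(O_i;\theta)\le in_i^2+2b_i+r(N_i;\theta)+3n_p(n_p+2).$$
If $p>i$, the last two terms total at most $r(M_i;\theta)$, by proposition 6. If $p=i$, they total at most $r(M_i;\theta)+3n_i(n_i+2)$.

Normalization added at most one retraction to $M_i$. Undoing the binary coding only omits stages, so it adds none to $O_i$. It therefore suffices to take
$$c_i=1+in_i^2+2b_i+3n_i(n_i+2),$$
which depends only on $i$ and $v_1,\dots,v_i$. $\dashv$

**Proof of proposition 2.** Here $M_i$ is the original method. Write the ordinal assigned to $\sigma$ as $\lambda(\sigma)+m(\sigma)$, where $\lambda(\sigma)$ is zero or a limit and $m(\sigma)$ is finite. Assign to $\sigma$ the new ordinal
$$\lambda(\sigma)+\bigl(m(\sigma)+r(M_i;\sigma)+c_i-r(O_i;\sigma)\bigr).$$
The quantity in parentheses is nonnegative by proposition 1, and the initial value is $\alpha+c_i$. When $\lambda$ falls, the new ordinal falls. When $\lambda$ is unchanged, $m+r(M_i;\cdot)$ does not rise, so the new ordinal does not rise, and it falls if $O_i$ retracts. $\dashv$

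**Proof of proposition 3.** A solvable problem has countably many answers, since each is output by a solution on some finite sequence. Each of its decision problems is solvable. Put all these decision problems on an agenda, choosing a solution with the least retraction bound whenever one has a bound. Apply propositions 1 and 2.

The razors for a problem and for its decision problems consult the same first world. In world $w$, the razor for the decision problem for $a(w)$ converges to "yes". So the razor for the full problem converges to $a(w)$. $\dashv$

**Proof of proposition 4.** Take the order from proposition 1, and put $\delta_k=2^{-k}/3$. Give the worlds $w_k$ positive probabilities that sum to 1 and decrease so quickly that $\sum_{j>k}\mu(w_j)\le\delta_k\,\mu(w_k)$. Part 1 is immediate.

When $w_k$ is first in $W_i\cap[\sigma]$, its posterior probability is at least $1-\delta_k$. Let $x\in W_i$. If the index of the first world tends to infinity along $x$, part 2 follows from the convergence of $O_i$. Otherwise, the first world is eventually $x$. Every other world is eventually refuted, so part 2 follows by countable additivity.

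The retraction at a step is the total variation distance between the successive posteriors on answers. While $w_k$ stays first, this is at most the prior mass eliminated from $W_i$ at that step, divided by $\mu(w_k)$. Such steps total at most $\delta_k$. A step at which $w_k$ gives way to $w_l$ costs at most $\delta_k+\delta_l$, plus 1 if $O_i$ retracts. The grand total is at most
$$r(O_i;\sigma)+3\sum_k\delta_k\le r(O_i;\sigma)+1.\qquad\dashv$$

**Proof of proposition 5.** Part 1: presuppose that the stream names all but one of the vectors in $\{0,1\}^n$, one per stage without repetition, and is blank thereafter. Problem $i$ asks for the $i$th coordinate of the omitted vector. Waiting solves it without retractions. Against an order, Nature always names the vector omitted by the current first world. That vector changes $2^n-1$ times, so some coordinate changes at least $(2^n-1)/n$ times.

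Part 2: presuppose that the stream has the form $0^m10^\omega$, and ask for $m$. Waiting solves the problem without retractions. A run of zeros is always compatible with it, and eventually refutes each answer the razor gives.

Part 3: choose an unlisted binary stream $x$. Presuppose only that the stream is binary, and ask whether it is $x$. The razor never says "yes" (cf. Lecomte 2003, section 4). $\dashv$

## 0.10 Appendix II: Lemmas

**Proposition 6 (savings lemma)** *If $i$ is $k$-paid at $\theta$, then $r(N_i;\theta)+3n_k(n_k+2)\le r(M_i;\theta)$.*

Let $\rho\le\tau\le\theta$ witness payment. If $s\ge k$ and $d_s\ge|\rho|$, then $d_{s+1}>f_k(d_s)\ge|\tau|$. So at most $k+1$ checkpoints lie between $|\rho|$ and $|\tau|$.

Sample the outputs of $M_i$ along $\theta$ at the checkpoints and also at $\rho$ and $\tau$. The sample has at least $r(N_i;\theta)$ changes. Between $\rho$ and $\tau$ it has at most $k+2$ changes, where $M_i$ has at least $K_k$. Elsewhere it has no more changes than $M_i$. Hence $r(N_i;\theta)\le r(M_i;\theta)-K_k+k+2$. $\dashv$

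**Proposition 7 (masking lemma)** *Write $R,J,e$ for $R_k(\sigma),J_k(\sigma),e_k(\sigma)$, and let $\sigma\le\tau$.*

1. *$R$ is live at $\sigma$.*
2. *If $R$ is live at $\tau$, then $T_k(\sigma)[i,\tau]=Y_k(\sigma)[i,\tau]$ for $i\le k$. Moreover, either $e_k(\tau)=e$, or $\tau$ extends the end of a $(J,e)$-burst.*
3. *If $R$ is not live at $\tau$, then $T_k(\sigma)[i,\tau]=T_{k-1}(\sigma)[i,\tau]$ for $i<k$.*

Part 1: let $\rho$ be as in the definition of $J_k(\sigma)$. Then $\rho\le\sigma$ is a $(J,e)$-run, so $\rho$ begins a $(J,e)$-burst. Hence $R$ is live at $\rho$. Since $R$ is a union of $k$-cells, and no $k$-cell dies between $\rho$ and $\sigma$, it is live at $\sigma$.

Part 2: the end $\eta$ of some $(J,e)$-burst is comparable with $\tau$. If $\eta\le\tau$, then $[\tau]\subseteq R$. If $\tau\le\eta$, then
$$e=e_k(\sigma)\supseteq e_k(\tau)\supseteq e_k(\eta)=e,$$
and every block in $e$ meets $[\eta]\subseteq R\cap[\tau]$. In both cases, every $k$-block live at $\tau$ meets $R\cap[\tau]$. The claim follows from the definition of $T_k(\sigma)$, as does part 3. $\dashv$

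Say that problem $i$ is **touched** at $\sigma$ if someone is served there with ticket $t\ge i$ and chosen block $U\subseteq W_i$.

**Proposition 8 (agreement lemma)**

1. *If $i$ is touched at $\sigma$, then $L_i(\sigma)=N_i(\sigma)$. If $i$ is not touched and level $i$ does not restart, then $L_i(\sigma)=L_i(\sigma^-)$.*
2. *For $i\le k$, $\;T_k(\sigma)[i,\sigma]=Y_k(\sigma)[i,\sigma]=L_i(\sigma)$.*

Part 1: if $i$ is touched, then $Y_i(\sigma)$ begins with a live block in $W_i$ whose answer is $N_i(\sigma)$. In the other case, the live blocks in $W_i$ and their relative order are unchanged.

Part 2: the first equation follows from proposition 7. The second holds by definition when $k=i$. For $k>i$, use induction on $\sigma$ and then on $k$.

Case A: level $k$ restarts. Before any move to the front, the ranking yields $T_{k-1}(\sigma)[i,\sigma]=L_i(\sigma)$. A move can affect this value only if $i$ is touched, and then it yields $N_i(\sigma)=L_i(\sigma)$.

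Case B: level $k$ does not restart. Then level $i$ does not restart, no $k$-block dies, and any service has ticket at least $k$. So $Y_k(\sigma)[i,\sigma]$ is $N_i(\sigma)$ if $i$ is touched, and is $Y_k(\sigma^-)[i,\sigma^-]=L_i(\sigma^-)$ otherwise. By part 1, it equals $L_i(\sigma)$. $\dashv$

**Proposition 9 (tracking lemma)** *Let $b_0=1$ and $b_k=b_{k-1}+n_k+k^2+kn_k(K_k+2b_{k-1})$.*

1. *Along any stream, level $k$ restarts at most $b_k$ times.*
2. *On any interval of stages, $L_k$ changes at most $2b_k$ more times than $N_k$.*
3. *$L_k$ converges to $a_k(x)$ in each $x\in W_k$.*

First, part 1 for $k$ implies part 2 for $k$. Apart from the restart at the empty sequence, there are at most $b_k-1$ restarts, and they cut the interval into at most $b_k$ pieces. Within a piece, $L_k$ changes only to the current value of $N_k$, by proposition 8. So it changes there at most once more than $N_k$. Each cut adds at most one further change.

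Now prove part 1 by induction on $k$. Conditions (r1), (r2), and (r3) hold at most $b_{k-1}$, $n_k$, and $k^2$ times, respectively. To count the remaining restarts, fix $j<k$ and one of the at most $n_k$ maximal intervals on which the live $k$-cells are constant. The stages with $j\notin J_k$ form an initial part of this interval. On that part, $M_j$ retracts fewer than $K_k$ times, so $N_j$ retracts at most $K_k$ times. By part 2 for $j$, the value $L_j$ changes there at most $K_k+2b_{k-1}$ times. Summing over $j$ and over the intervals gives $b_k$.

For part 3, go far enough along $x$ that level $k$ never restarts again and $N_k$ has converged. If $L_k$ is ever correct after that, it stays correct. Suppose it never is. Then problem $k$ is never served again, since service would touch it, so its ticket $t$ is fixed.

For each $j\le t$, either $a_j(x)=*$ or $N_j$ converges to $a_j(x)$. So the $t$-block containing $x$ entitles problem $k$ to apply at every sufficiently late stage. At each such stage, someone is served with ticket at most $t$. But there are at most $t^2$ such services. Contradiction. $\dashv$

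**Proposition 10 (robustness lemma)** *Let $\theta$ be compatible with $P_i$. Let $p\ge i$, and suppose that $i$ is not $k$-paid at $\theta$ for any $k>p$. Let $k\ge i$ and $\sigma\le\theta$. As $\tau$ goes from $\sigma$ to $\theta$, the value $T_k(\sigma)[i,\tau]$ changes at most $n_p$ times. It equals $L_i(\sigma)$ as long as no $p$-cell has died since $\sigma$.*

For $k\le p$, the first live $k$-cell in $W_i$ can only move down the ranking, and it moves only when a $p$-cell dies. Apply proposition 8.

For $k\ge p$, it suffices to prove the following claim.

*Claim: for each $\sigma\le\theta$ there is a ranking $S$ of the $p$-cells, with $S[i,\sigma]=L_i(\sigma)$, such that $T_k(\sigma)[i,\tau]$ equals $L_i(\sigma)$ on an initial part of the stages $\sigma\le\tau\le\theta$, and equals $S[i,\tau]$ on the rest.*

For $k=p$, take $S=T_p(\sigma)$. Let $k>p$, assume the claim for $k-1$, and write $R,J,e$ as in proposition 7.

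Case A: $\theta$ does not extend the end of any $(J,e)$-burst. While $R$ is live at $\tau$, proposition 7 gives $e_k(\tau)=e$. Hence
$$T_k(\sigma)[i,\tau]=Y_k(\sigma)[i,\tau]=Y_k(\sigma)[i,\sigma]=L_i(\sigma).$$
Once $R$ has died, the value is $T_{k-1}(\sigma)[i,\tau]$. So the ranking $S$ supplied for $T_{k-1}(\sigma)$ works.

Case B: $\theta$ extends the end of a $(J,e)$-burst. Then every member of $J$ is $k$-paid at $\theta$, so $i\notin J$. Also, $[\theta]\subseteq R$, so $T_k(\sigma)[i,\tau]=Y_k(\sigma)[i,\tau]$ throughout.

Let $\rho\le\sigma$ be the most recent restart of level $k$. No $k$-cell dies between $\rho$ and $\sigma$, so $J_k$ can only grow on that interval, and $i$ lies outside it throughout. By (r4), $L_i$ is constant from $\rho$ to $\sigma$.

Now $Y_k(\sigma)$ results from a refinement of $T_{k-1}(\rho)$ by moves to the front, made at stages from $\rho$ to $\sigma$. By proposition 8, every moved block that lies in $W_i$ has answer $L_i(\sigma)$. So $Y_k(\sigma)[i,\tau]$ equals $L_i(\sigma)$ while some such block is live, and equals $T_{k-1}(\rho)[i,\tau]$ afterward.

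Take the ranking $S$ supplied for $T_{k-1}(\rho)$. No $p$-cell dies between $\rho$ and $\sigma$, so $S[i,\sigma]=S[i,\rho]=L_i(\rho)=L_i(\sigma)$. This $S$ works. $\dashv$

**Proposition 11 (settling lemma)** *Each $w\in W_i$ has a settling time satisfying (S).*

Since $M_i$ retracts finitely often along $w$, there is $p\ge i$ such that $i$ is never $k$-paid along $w$ for $k>p$. Choose $s_i(w)$ after the last death of a $p$-cell along $w$, and after $L_i$ has converged. Apply proposition 10. $\dashv$

**Proposition 12 (retirement lemma)** *Along every stream, every draft is eventually issued and retired. For each $k$, only finitely many worlds ever occupy seats in drafts numbered $k$.*

Fix a stream $x$. A draft that winds down forever is stuck at a closed seat that is never clear. The occupant of that seat is never refuted, so it is $x$. By (c1), no draft with a higher number can also be stuck. Hence at most one draft winds down forever, and step 3 issues infinitely many drafts.

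Suppose draft $k$ is stuck. Every draft with a higher number is eventually retired. So, eventually, all active drafts with higher numbers were issued after the finitely many settling times $s_i(x)$ with $i\le k$. Then (c2) clears the seat. Contradiction.

By König's lemma, there is a length by which draft $k$ has been retired on every binary stream. Only finitely many seats are filled at sequences up to that length. $\dashv$

**Proposition 13 (simulation lemma)** *Let $\tau$ be compatible with $P_i$. Then some listed world lies in $W_i\cap[\tau]$. If the first such world first occurs in a draft numbered above $i$, there is a draft $q=q(\tau)>i$, active at $\tau$, such that*
$$O_i(\tau)=T_q(\sigma_q)[i,\tau].$$
*Moreover, $q(\tau)$ can be chosen to be nondecreasing as $\tau$ is extended.*

If the newest draft at $\tau$ has number at least $i$, then it has an occupant in $W_i\cap[\tau]$. Otherwise, follow a world in $W_i\cap[\tau]$ until draft $i$ is issued. That draft receives an occupant in $W_i\cap[\tau]$. This proves existence.

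Let $w$ be the first listed world in $W_i\cap[\tau]$, and suppose that its first occurrence is in seat $s$ of a draft numbered $k>i$. This is the $k$th draft along $w$. By the preceding paragraph, it has already been issued at $\tau$, for otherwise a draft with a lower number would supply an earlier world in $W_i\cap[\tau]$.

Case A: seat $s$ has not been passed by the end of stage $\tau$. Then draft $k$ is active, and all its seats before $s$ are open. Each of these whose cell is live has an occupant in $[\tau]$, listed before $w$. None of those occupants is in $W_i$, so none of their cells meets $W_i$. Hence the cell of seat $s$ is the first in $T_k(\sigma_k)$ to meet $W_i\cap[\tau]$. Take $q(\tau)=k$.

Case B: seat $s$ has been passed. A closed seat is never refilled, and $w$ is unrefuted, so $w$ occupied the seat when it was passed. Since this is the first occurrence of $w$, the seat was cleared by (c2). Let $q(\tau)$ be the least number above $k$ of a draft active at $\tau$. There is one, because the newest draft is active and has no passed seats. That draft was either active when $s$ was passed or was issued later. In both cases $|\sigma_q|\ge s_i(w)$, so (S) gives $T_q(\sigma_q)[i,\tau]=a_i(w)$.

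Finally, let $\tau'\ge\tau$ be compatible with $P_i$, and let $(k',s')$ locate the first occurrence of its first world. Then $(k',s')\ge(k,s)$ lexicographically.

If case A holds at $\tau$, then $q(\tau)=k\le k'\le q(\tau')$.

If case B holds at $\tau$, then either $k'>k$, or $k'=k$ and seat $s'$ has also been passed. Either way, $q(\tau')>k$. Draft $q(\tau')$ was therefore either an active draft above $k$ at $\tau$, or was issued after $\tau$. So $q(\tau')\ge q(\tau)$. $\dashv$
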